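\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\el}{\eta_{\mathrm{l}}}
\newcommand{\eg}{\eta_{\mathrm{g}}}
\newcommand{\tb}{\bar{\tau}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Convergence Bound of FLARE, with Two Necessary Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in wireless federated learning complete different numbers of local steps per round. The FLARE framework of Xiao, Zhang, Ni, and Wang compensates by rescaling their learning rates, and its main guarantee is a convergence bound for non-convex losses. This paper gives a short, self-contained proof of that bound. Local drift is controlled by one linear inequality for a maximum of root-mean-square norms, and a single expansion of a square completes the argument. The bound is false for arbitrary device scheduling. We therefore prove an inequality that holds for every schedule and contains a selection term. Under a weaker hypothesis than the original proof tacitly uses, it yields the original bound on the whole learning-rate range of that proof. The positive constant in the bound must in general be divided by the imbalance ratio of the local step counts. Two examples show that neither correction can be avoided.
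\end{abstract}

\section{Introduction}

In federated learning (FL), edge devices run stochastic gradient descent (SGD) on their own data and a server averages the results~\cite{fedavg}. Over a wireless network, only some devices are scheduled in a round, and they compute at different speeds. FLARE~\cite{flare} gives each device a learning rate inversely proportional to its number of local steps. The main theorem on FLARE, \cite[Theorem~2]{flare}, bounds the average squared gradient norm under heterogeneous data and step counts. Most of its proof is spent on \emph{drift}, the change in the local gradients as the devices move away from the global model. We show that a few lines suffice for this step, with no loss in the constants.

\subsection{Related Work}
Learning rates scaled by the number of local steps were used earlier in FedLin~\cite{fedlin} and FedShuffle~\cite{fedshuffle}, while FedNova~\cite{fednova} rescales the uploaded updates.

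Drift has mainly been bounded in two ways. In \cite{scaffold,flare}, a recursion is derived for the squared displacement and then unrolled. In \cite{fednova,rr,fedshuffle}, the squared displacement is split into several terms, summed over the local steps, and bounded in terms of its own sum. The latter is the simplest earlier method known to us and the closest to ours, and we borrow its idea of bounding the drift by itself. Applying this idea to a supremum is the classical short-time estimate for differential equations. Recent analyses, e.g., \cite{morishita,abc}, also work with squared displacements.

Our descent step is a variant of the lemma for biased SGD in~\cite{biased}. There the bias is a function of the current point, whereas drift is correlated with the noise. A separation of selection bias, drift, and variance appears in~\cite{adcs}, under a bound on the second moments of the gradients.

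As for lower bounds, the authors of \cite{afl} showed that arbitrary participation forces a non-vanishing error. Piecewise quadratic losses were used in \cite{woodworth,glasgow} to show that noise biases the local iterates. Our two examples adapt these known effects to FLARE.

\subsection{Contribution and Organization}
Our contributions are the following.
\begin{itemize}
\item We bound the drift through a linear inequality of the form $D\le\lambda(2A/3+D/2)$. No recursion is unrolled and no double sum is rearranged.
\item We derive a convergence bound for every schedule. It implies the corrected form of \cite[Theorem~2]{flare}, with numerical constants at least as good as the original ones.
\item We prove that the corrections are necessary. The original statement fails for arbitrary schedules, and its constant cannot be independent of the imbalance in local steps.
\end{itemize}
Section~II describes the model, Section~III gives the convergence analysis, Section~IV treats the corrections, and Section~V concludes. No lemma of \cite{flare} or of the other cited works is used in the proofs.

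\textit{Notation:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. $\E_r$ is the expectation conditioned on everything determined before the mini-batches of round $r$ are drawn. For random vectors, $\langle\mathbf{x},\mathbf{y}\rangle_r=\E_r\langle\mathbf{x},\mathbf{y}\rangle$ and $\|\mathbf{x}\|_r=(\E_r\|\mathbf{x}\|^2)^{1/2}$. Sums over $j<k$ start at $j=0$.

\section{System Model}

\subsection{Federated Learning Model}
There are $K$ devices with losses $f_i:\mathbb{R}^d\to\mathbb{R}$. The global loss is $F=\sum_i c_if_i$, where $c_i\ge0$ and $\sum_ic_i=1$. Training starts from a fixed $\bw_1$, and $\Delta=F(\bw_1)-\inf F$ is finite.

In round $r$, a set $\mathcal{M}_r$ of $M_r\ge1$ devices and step counts $\tau_{r,i}\ge1$ are chosen before any mini-batch of that round is drawn. They may depend in any way on the past and on the channels. Given a reference step count $\tb$ and learning rates $\el,\eg>0$, each selected device sets $\bw_{r,i}^0=\bw_r$ and computes
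\begin{equation}\label{local}
\bw_{r,i}^{j+1}=\bw_{r,i}^{j}-\frac{\tb\el}{\tau_{r,i}}\big(\nabla f_i(\bw_{r,i}^j)+\beps_{r,i}^j\big)
\end{equation}
for $0\le j<\tau_{r,i}$, where $\beps_{r,i}^j$ is the mini-batch noise. The server then sets
\begin{equation}\label{global}
\bw_{r+1}=\bw_r+\frac{\eg}{M_r}\sum_{i\in\mathcal{M}_r}\big(\bw_{r,i}^{\tau_{r,i}}-\bw_r\big).
\end{equation}
Let $M>0$ and $\kappa$ be constants with $M_r\ge M$ and $\tb/\tau_{r,i}\le\kappa$ for all $r$ and $i\in\mathcal{M}_r$. The quantity to be bounded is
\[
\Gamma_R=\frac1R\sum_{r=1}^R\E\|\nabla F(\bw_r)\|^2 .
\]

\subsection{One Round as a Gradient Step}
With $\alpha=\tb\eg\el$, \eqref{local} and \eqref{global} give
\begin{equation}\label{step}
\bw_{r+1}=\bw_r-\alpha\big(\nabla F(\bw_r)+\bs_r+\bn_r+\be_r\big),
\end{equation}
where the selection error, noise, and drift are
\begin{align*}
\bs_r&=\frac1{M_r}\sum_{i\in\mathcal{M}_r}\nabla f_i(\bw_r)-\nabla F(\bw_r),\\
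\bn_r&=\frac1{M_r}\sum_{i\in\mathcal{M}_r}\frac1{\tau_{r,i}}\sum_{j<\tau_{r,i}}\beps_{r,i}^j,\\
\be_r&=\frac1{M_r}\sum_{i\in\mathcal{M}_r}\frac1{\tau_{r,i}}\sum_{j<\tau_{r,i}}\big(\nabla f_i(\bw_{r,i}^j)-\nabla f_i(\bw_r)\big).
\end{align*}

\section{Convergence Analysis}

\subsection{Assumptions and the Original Bound}
The three assumptions of \cite{flare} are in force throughout.

\begin{assumption}[Noise]\label{as:noise}
Every local step uses a fresh mini-batch. Conditioned on all earlier draws, with the devices of a round taken in a fixed order, $\beps_{r,i}^j$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{as:dis}
For some $G\ge0$ and $H\ge1$, $\|\nabla f_i(\bw)\|^2\le G^2+H^2\|\nabla F(\bw)\|^2$ for all $i$ and $\bw$.
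\end{assumption}

By Assumption~\ref{as:noise}, the noises of round $r$ are orthogonal in $\langle\cdot,\cdot\rangle_r$ to each other and to every vector fixed by the conditioning, such as $\nabla f_i(\bw_r)$ or $\bs_r$. In particular,
\begin{equation}\label{noise}
\|\bs_r+\bn_r\|_r^2\le\|\bs_r\|^2+\frac{\kappa\sigma^2}{\tb M}.
\end{equation}

Put $\lambda=L\tb\el$ and $\beta=L\alpha=\eg\lambda$. In this notation, \cite[Theorem~2]{flare} asserts that, for a positive constant $q$,
\begin{equation}\label{orig}
\Gamma_R\le\frac1q\left[\frac{2\Delta}{\alpha R}+2.4\lambda^2G^2+\Big(\lambda^2+\frac{\kappa\beta}{M}\Big)\frac{\sigma^2}{\tb}\right].
\end{equation}
The conditions on the parameters are given in \cite[Appendix~B]{flare}. They are $\lambda\le0.58$ and\footnote{The condition is printed in \cite{flare} with $\alpha$ in place of $\beta$, although the estimate it comes from contains the factor $L$. That factor is needed. For $f_i=Lw^2/2$, $\sigma=0$, and one local step, $w_{r+1}=(1-\beta)w_r$, which diverges from $w_1\ne0$ whenever $\beta>2$.}
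\begin{equation}\label{q1}
0<q<q_1:=1-\beta/\rho^2-2.4H^2\lambda^2,
\end{equation}
where $\rho\in(0,1]$ satisfies, in every round,
\begin{equation}\label{rho}
G^2+H^2\|\nabla F(\bw_r)\|^2\le\rho^{-2}\|\nabla F(\bw_r)\|^2 .
\end{equation}
That proof also uses $\bs_r=\mathbf{0}$ without stating it. Step (a) in its estimate of $A_1$ replaces $\nabla F(\bw_r)$ by the average gradient of the selected devices.

\subsection{A Bound for Every Schedule}
In this subsection we assume neither \eqref{rho} nor $\bs_r=\mathbf{0}$, but only
\begin{equation}\label{q0}
\beta\le1,\qquad q_0:=1-0.4\beta-2.25H^2\lambda^2>0 .
\end{equation}
Then $\theta:=1-\frac54\lambda^2$ lies in $(0,1]$. We first bound the drift.

\begin{lemma}\label{lem:drift}
Under \eqref{q0}, $\theta\|\be_r\|_r^2\le\frac59\lambda^2A_r^2$, where
\[
A_r=\big(G^2+H^2\|\nabla F(\bw_r)\|^2+\kappa\sigma^2/\tb\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
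See Appendix A.
\end{proof}

Combining Lemma~\ref{lem:drift} with \eqref{step} gives the progress in one round.

\begin{lemma}\label{lem:round}
Let $\Phi=\lambda^2G^2+(\lambda^2+0.9\beta/M)\kappa\sigma^2/\tb$. Under \eqref{q0},
\begin{align}\label{round}
q_0\|\nabla F(\bw_r)\|^2&\le\frac{1.2\theta}{\alpha}\E_r[F(\bw_r)-F(\bw_{r+1})]+\Phi\notag\\
&\hspace{-2em}+\beta\|\bs_r\|^2-1.2\theta(1-\beta)\langle\nabla F(\bw_r),\bs_r\rangle .
\end{align}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:all}
Under \eqref{q0}, every schedule satisfies
\begin{equation}\label{main}
q_0\Gamma_R\le\frac{1.2\Delta}{\alpha R}+\Phi+\Psi,
\end{equation}
where $\Psi=\frac1R\sum_{r=1}^R\big(\beta\,\E\|\bs_r\|^2+1.2\,|\E\langle\nabla F(\bw_r),\bs_r\rangle|\big)$.
\end{theorem}
\begin{proof}
Gradients grow at most linearly, so \eqref{step}, \eqref{noise}, and Lemma~\ref{lem:drift} show by induction that $\E\|\bw_r\|^2<\infty$. Hence all terms of \eqref{round} are integrable. Take expectations and average over $r$. The loss differences sum to at most $\Delta$, and both $\theta$ and $1-\beta$ lie in $[0,1]$.
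\end{proof}

\subsection{Recovery of the Original Bound}

\begin{theorem}[Corrected form of {\cite[Theorem~2]{flare}}]\label{thm:orig}
Let $\rho\in(0,1]$ and $q_1>0$. Suppose that, in every round,
\begin{equation}\label{unbiased}
\begin{gathered}
\E\langle\nabla F(\bw_r),\bs_r\rangle=0,\\
\E\|\nabla F(\bw_r)+\bs_r\|^2\le\rho^{-2}\,\E\|\nabla F(\bw_r)\|^2 .
\end{gathered}
\end{equation}
Then \eqref{orig} holds with $q=q_1/\max\{1,\kappa\}$. It holds with $q=q_1$ if $\eg\ge10M\lambda$, and also if the term $\lambda^2\sigma^2/\tb$ in \eqref{orig} is replaced by $\kappa\lambda^2\sigma^2/\tb$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The hypothesis \eqref{unbiased} is weaker than what the original proof uses.
\begin{itemize}
\item If $\bs_r=\mathbf{0}$, then \eqref{unbiased} holds for every $\rho\in(0,1]$. One may take $\rho=1$ and drop \eqref{rho}, which for $G>0$ would keep the gradient away from zero. This covers full participation with $c_i=1/K$, and every schedule when the $f_i$ coincide.
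\item If $\E[\bs_r\mid\bw_r]=\mathbf{0}$, as under uniform sampling with $c_i=1/K$, then \eqref{unbiased} follows from \eqref{rho}, Assumption~\ref{as:dis}, and the convexity of $\|\cdot\|^2$.
\end{itemize}
The rate in \cite[Corollary~1]{flare} follows with explicit constants.

\begin{corollary}
Let $\bs_r=\mathbf{0}$ for all $r$, $\el=1/(\tb\sqrt R)$, $\eg=\sqrt{\tb M}$, and $R\ge L^2\max\{\tb M,9H^2\}$. Then
\[
\Gamma_R\le\frac{4\Delta+3L\kappa\sigma^2}{\sqrt{\tb MR}}+\frac{3L^2(G^2+\kappa\sigma^2/\tb)}{R}.
\]
\end{corollary}
\begin{proof}
Here $\lambda=L/\sqrt R$ and $\alpha=\sqrt{\tb M/R}$, so $\beta\le1$ and $q_0\ge0.35$. Substitute into \eqref{main} with $\Psi=0$.
\end{proof}

\begin{remark}
The proof in \cite{flare} derives a recursion with a tuning parameter, solves and sums it, and bounds the resulting exponential expression in $\tau_{r,i}$. It then estimates the second-order term separately. The method of \cite{fednova,rr,fedshuffle} avoids the recursion, but it squares first. It must therefore split squares of sums, at the cost of constant factors, and then reduce a double sum. In Appendix~A, the triangle inequality is applied before anything is squared, and a maximum replaces the double sum. The quantity it bounds is the vector $\be_r$ of \eqref{step} itself, so one estimate serves for both the first- and the second-order term. We never need $\be_r$ and $\bn_r$ to be orthogonal, which in general they are not.
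\end{remark}

\section{Necessity of the Corrections}
Theorem~\ref{thm:orig} restricts the schedule and introduces a factor $\kappa$. That factor is dropped in \cite[Appendix~C]{flare} when $\sum_i1/\tau_{r,i}$ is estimated. No proof can remove either change.

\begin{theorem}\label{thm:nec}
There are instances satisfying Assumptions \ref{as:noise}--\ref{as:dis}, \eqref{rho}, $\lambda\le0.58$, and $q_1>1/2$ with the following properties.
\begin{enumerate}
\item[(a)] For a certain fixed schedule and every $q>0$, \eqref{orig} fails for all large $R$.
\item[(b)] For each integer $\kappa\ge1$, there is an instance with full participation and identical losses in which \eqref{orig} forces $q\le2^{15}/\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\section{Conclusion}
The convergence bound of FLARE follows from one linear estimate of the drift and one descent step. The argument covers the whole learning-rate range of the original proof. It applies to every schedule once a selection term is added, and the dependence on the schedule and on $\kappa$ is unavoidable.

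\section*{Appendix A\\Proof of Lemma~\ref{lem:drift}}
Fix $i\in\mathcal{M}_r$ and drop the indices $r,i$ from $\tau_{r,i}$, $\bw_{r,i}^j$, and $\beps_{r,i}^j$. For $1\le k\le\tau$, let
\[
\be^k=\frac1k\sum_{j<k}\big(\nabla f_i(\bw^j)-\nabla f_i(\bw_r)\big),\qquad
\bn^k=\frac1k\sum_{j<k}\beps^j .
\]
Put $D=\max_k\|\be^k\|_r$. It is finite because each step \eqref{local} preserves square integrability. Summing \eqref{local} gives
\[
\bw_r-\bw^k=\tb\el\,\frac k\tau\big(\nabla f_i(\bw_r)+\bn^k+\be^k\big).
\]
By orthogonality, Assumption~\ref{as:dis}, and $1/\tau\le\kappa/\tb$,
\[
\|\nabla f_i(\bw_r)+\bn^k\|_r^2\le\|\nabla f_i(\bw_r)\|^2+\frac{\sigma^2}{k}\le\frac\tau kA_r^2 .
\]
Smoothness and the triangle inequality now give, for $0\le j<\tau$,
\[
\|\nabla f_i(\bw^j)-\nabla f_i(\bw_r)\|_r\le\lambda\Big(A_r\sqrt{j/\tau}+D\,j/\tau\Big).
\]
Average over $j<k$. Since $j/\tau\le j/k$, the averages of $\sqrt{j/\tau}$ and $j/\tau$ are at most $\int_0^1\!\sqrt t\,dt=\frac23$ and $\int_0^1t\,dt=\frac12$. Therefore
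\begin{equation}\label{key}
D\le\lambda\big(\tfrac23A_r+\tfrac12D\big).
\end{equation}
By the Cauchy--Schwarz inequality, $D^2\le\lambda^2(\frac49+\frac19)(A_r^2+\frac94D^2)$, that is, $\theta D^2\le\frac59\lambda^2A_r^2$. The lemma follows because $\be_r$ is the average of the vectors $\be^\tau$ over the selected devices.

\section*{Appendix B\\Proof of Lemma~\ref{lem:round}}
Write $\ba=\nabla F(\bw_r)$, $\bz=\bs_r+\bn_r$, and $\be=\be_r$. Since $\nabla F$ is $L$-Lipschitz, $F(\bw_r+\mathbf{u})\le F(\bw_r)+\langle\ba,\mathbf{u}\rangle+\frac L2\|\mathbf{u}\|^2$ for all $\mathbf{u}$. By \eqref{step},
\begin{align*}
&\tfrac2\alpha\E_r[F(\bw_{r+1})-F(\bw_r)]\\
&\le-2\langle\ba,\ba+\bz+\be\rangle_r+\beta\|\ba+\bz+\be\|_r^2\\
&\overset{(a)}{=}-(2-\beta)\|\ba\|^2-2(1-\beta)\langle\ba,\bs_r+\be\rangle_r+\beta\|\bz+\be\|_r^2\\
&\overset{(b)}{\le}-\tfrac{5-2\beta}{3}\|\ba\|^2+3\|\be\|_r^2+\tfrac{3\beta}{2}\|\bz\|_r^2-2(1-\beta)\langle\ba,\bs_r\rangle .
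\end{align*}
Here (a) uses $\langle\ba,\bn_r\rangle_r=0$, and (b) uses $\beta\le1$ and Young's inequality in the forms
\[
-2\langle\ba,\be\rangle_r\le\tfrac13\|\ba\|^2+3\|\be\|_r^2,\quad
\|\bz+\be\|_r^2\le\tfrac32\|\bz\|_r^2+3\|\be\|_r^2 .
\]
Multiply by $3\theta/5$. The drift term is then at most $\lambda^2A_r^2$ by Lemma~\ref{lem:drift}. The $\bz$ term is at most $\beta\|\bs_r\|^2+0.9\beta\kappa\sigma^2/(\tb M)$ by \eqref{noise}. Moved to the left, the terms in $\|\ba\|^2$ have total coefficient
\[
\theta(1-0.4\beta)-H^2\lambda^2\ge1-0.4\beta-(1.25+H^2)\lambda^2\ge q_0,
\]
because $H\ge1$. This proves \eqref{round}.

\section*{Appendix C\\Proof of Theorem~\ref{thm:orig}}
Since $\rho\le1$, the condition $q_1>0$ implies \eqref{q0}. Expanding the square in \eqref{unbiased} gives $\Psi\le\beta(\rho^{-2}-1)\Gamma_R$. As $q_0-\beta(\rho^{-2}-1)\ge q_1$, Theorem~\ref{thm:all} yields
\[
q_1\Gamma_R\le\frac{1.2\Delta}{\alpha R}+\lambda^2G^2+\Big(\kappa\lambda^2+\frac{0.9\kappa\beta}{M}\Big)\frac{\sigma^2}{\tb}.
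\]
All three claims follow by comparing this with \eqref{orig} term by term. For the second, note that $\eg\ge10M\lambda$ gives $\kappa\lambda^2\le0.1\kappa\beta/M$.

\section*{Appendix D\\Proof of Theorem~\ref{thm:nec}}
Both examples have $d=1$, $c_i=1/K$, and $\eg=1$.

(a) Take $K=2$, $f_1=0$, $f_2(w)=w^2$, and exact gradients. Then $F(w)=w^2/2$, and we may take $L=H=2$, $G=\sigma=0$, and $\rho=1/2$. Let $\tau_{r,i}=\tb=1$ and $\el=1/40$, so that $\lambda=\beta=0.05$ and $q_1=0.776$. Start at $w_1=1$ and always schedule device~1 alone, as happens if device~2 can never meet the latency limit. The model never moves, so $\Gamma_R=1$. The right side of \eqref{orig} equals $40/(qR)$, which tends to zero.

(b) Take $K=M=4\kappa$ devices with the common loss
\[
F(w)=\begin{cases}w^2/2,&w\ge0,\\ w^2/4,&w<0,\end{cases}
\]
and let the noises be independent and uniform on $\{-1,1\}$. We may take $L=H=\rho=\sigma=1$ and $G=0$. Let $w_1=0$, so that $\Delta=0$. Set $\tau_{r,i}=2$, $\tb=2\kappa$, and $\el=1/(4\tb)$. Then $\lambda=\beta=1/4$, $q_1=0.6$, and each local step has learning rate $1/8$.

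After its first step, each device is at $\pm1/8$ with equal probability, so its expected gradient is $\frac12(\frac18-\frac1{16})=\frac1{32}$. Hence $\E w_2=-2^{-8}$. Since $|F'(w)|\ge|w|/2$,
\[
\Gamma_2=\tfrac12\E F'(w_2)^2\ge\tfrac18(\E w_2)^2=2^{-19}.
\]
The right side of \eqref{orig} equals $\frac1q(\frac1{16}+\frac1{16})\frac1{2\kappa}=\frac1{16q\kappa}$. Thus \eqref{orig} with $R=2$ forces $q\le2^{15}/\kappa$.

\end{document}
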